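# Precise Depth Limit of Universality in Deep Random Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep random feature (DRF) model of fixed depth is asymptotically equivalent to a deep linear Gaussian model. We determine how fast the depth $L$ may grow before this equivalence fails, for $\tanh$ and similar activations, with $n$ samples and width $p$ proportional to $n$. At the scale set by the noise level of the Gaussian model, the kernel spectrum and the performance of ridge regression are universal **if and only if $L=o(n^{2/3})$**. The proof has two steps. First, we show that the spectrum is governed by the cubic terms of the last few layers. Second, we compute the spectrum of these terms, which lose rank as the network deepens. We obtain exact asymptotic expressions below, at and above the threshold, in terms of $\tau=\lim nL^3/p^3$.

## 1 Introduction

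Much of the exact theory of random features rests on universality: the nonlinear features may be replaced by Gaussian ones with matching moments. Bosch, Panahi and Hassibi [6] gave such a replacement for DRF models, in which each layer becomes a linear map plus independent noise. Their theorems concern a fixed number of layers, but two remarks point further. A footnote states that the regularity of the data, on which their induction rests, is preserved for polynomially many layers. Their discussion of the covariance recursion suggests that the eigendistribution has a limit at infinite depth. We ask how far in depth their equivalence extends for $\tanh$, the activation in their experiments.

The answer is $n^{2/3}$, and the exponent has a simple origin. After $L$ layers, the data lie close to a subspace of dimension about $p/L$. The preactivations are then small, so the nonlinear part of the activation is essentially a cube. Cubes of vectors in this subspace span about $(p/L)^3$ dimensions, whereas the Gaussian model replaces them by noise of full rank. The replacement should therefore require $(p/L)^3\gg n$.

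We prove that this condition is necessary and sufficient, with no logarithmic gap. We also solve the model throughout the transition. Its limiting behavior is given by an optimization over two scalars, which agrees with that of the Gaussian model only at $\tau=0$. For $L\gg n^{2/3}$, the DRF model has $o(n)$ effective degrees of freedom, while the Gaussian model retains a positive fraction of $n$.

## 2 Related Works

Universality for one layer was proven by Hu and Lu [13]. At fixed depth, it was established in [6] for convex losses and by Schröder, Cui, Dmitriev and Loureiro [19] for ridge regression. The kernel spectrum at fixed depth is studied in [3, 7, 10]. These works are the closest to ours. Their limit theorems keep the depth fixed.

For a fixed number of inputs, the variance of a critical $\tanh$ network decays as $1/L$, and finite-width effects are controlled by $L/p$ [17]. See [15] for a diffusion limit with shaped activations. Hanin and Zlokapa [12] let the sample size grow as well, and find cubic corrections in a formal expansion for small $Ln/p$. Li, de Dios Pont, Nica and Roy [14] treat linear networks in a sequential limit corresponding to fixed $Ln/p$. Our threshold lies where $Ln/p\to\infty$ and $L/p\to0$. To our knowledge, neither the threshold nor the law at the transition has appeared before.

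Several ingredients have precedents. Loss of rank with depth is well known [8, 11]. The measure that describes our leading singular values appears in the free limit theorem of Sakuma and Yoshida [18]. Kernel, Hadamard product and tensor models at polynomial sample sizes are analyzed in [1, 4, 9, 16]. Lemma 3 is a dimension-free version of the principle of Bai and Zhou [2], that concentration of quadratic forms implies the Marchenko–Pastur equation, written in the log-determinant form familiar from [20].

### 2.1 Paper Outline

Section 3 defines the two models and lists the assumptions. Section 4 states the main theorem. Section 5 derives its consequences for regression and returns to the two remarks of [6]. Complete proofs are in the appendices.

## 3 Setup and Assumptions

### 3.1 Random Feature Model and Preliminaries

Let $X_0=[x_1\cdots x_n]\in\mathbb R^{d\times n}$. The matrix $W_1\in\mathbb R^{p\times d}$ has $\mathcal N(0,1/d)$ entries, the matrices $W_l\in\mathbb R^{p\times p}$, $l\ge2$, have $\mathcal N(0,1/p)$ entries, and $G_l\in\mathbb R^{p\times n}$ have $\mathcal N(0,1)$ entries. All entries are independent. The DRF model and the Gaussian model of [6] are
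$$X_l=\sigma(W_lX_{l-1}),\qquad \Gamma_l=\rho_{1,l}W_l\Gamma_{l-1}+\rho_{2,l}G_l,\quad \Gamma_0=X_0 .$$
Here $\alpha_0=1$ and, for $z\sim\mathcal N(0,1)$,
$$\alpha_l^2=\mathbb E\sigma^2(\alpha_{l-1}z),\qquad \rho_{1,l}=\mathbb E\sigma'(\alpha_{l-1}z),\qquad \rho_{2,l}^2=\alpha_l^2-\rho_{1,l}^2\alpha_{l-1}^2 .$$

Both sets of features shrink with depth. We measure them in units of the last noise level:
$$A=\frac{X_L}{\rho_{2,L}\sqrt p},\qquad \tilde A=\frac{\Gamma_L}{\rho_{2,L}\sqrt p},\qquad K=A^TA,\qquad \tilde K=\tilde A^T\tilde A .$$
For any matrix $E$ with $n$ columns and $\lambda>0$, let
$$\mathcal L_\lambda(E)=\frac1n\log\det(I+E^TE/\lambda).$$

### 3.2 Necessary Assumptions

- **A1.** The activation $\sigma$ is odd, bounded, concave on $[0,\infty)$, and has five bounded continuous derivatives. Moreover, $\sigma'(0)=1$ and $\sigma'''(0)=-6c<0$.
- **A2.** As $n\to\infty$, we have $n/p\to\gamma\in(0,\infty)$, $L\to\infty$, $\log L=o(\sqrt n)$, and $nL^3/p^3\to\tau\in[0,\infty]$.
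- **A3.** The inputs are independent of all $W_l,G_l$ and satisfy $\mathbb E\|x_i\|^2\le Cd$. With probability tending to one,
$$\max_{i,j}\left|x_i^Tx_j/d-\delta_{ij}\right|\le \mathrm{polylog}(n)/\sqrt n. \tag{1}$$

**Remark 1.** A1 covers $\tanh$, $\arctan$ and $\mathrm{erf}(\sqrt\pi x/2)$. A2 allows every polynomial depth. A3 covers all regular datasets in the sense of [6], and standard Gaussian inputs with $d$ proportional to $n$.

**Remark 2.** A ridge penalty $\lambda$ on $A$ is a penalty $\lambda\rho_{2,L}^2$ on $X_L/\sqrt p$. At fixed depth this only changes a constant. For $\tanh$, $\rho_{2,L}^2\sim1/(12L^3)$. With any penalty of larger order, Theorem 1 shows that both models have $o(n)$ effective degrees of freedom, so their limiting spectra agree trivially.

## 4 Universality and Its Breakdown

### 4.1 The Limiting Spectrum

The limit involves two functions. The first accounts for the last layers. Let $h(s)=s-1-\log s$, and for $a>0$ define
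$$J(a)=\inf\Big\{\sum_{j\ge1}h(s_j)\ :\ s_j\in(0,1],\ \ \sum_{j\ge1}s_1s_2\cdots s_j\le a\Big\}.$$

The second accounts for the loss of rank. Let $\varpi$ be the probability measure on $[0,e]$ with $k$th moment $(k+1)^k/(k+1)!$, and let $\zeta$ be the product of three independent samples from $\varpi$. For $\tau<\infty$ define
$$\Psi_\tau(z)=\mathbb E\,\frac{\log(1+6\tau\zeta z)}{6\tau\zeta},$$
where the fraction equals $z$ when $\tau\zeta=0$. Finally, let
$$F_\tau(\lambda)=\min_{s,a>0}\Big\{\Psi_\tau\Big(\frac{sa}{\lambda}\Big)+h(s)+\frac{J(a)}{\gamma}\Big\}. \tag{2}$$
The minimizer is unique (Lemma 5), and we denote its first coordinate by $s_\tau(\lambda)$. We set $F_\infty=0$ and $s_\infty=1$.

**Theorem 1.** *Suppose that A1–A3 hold. Then:*

1. *For every $\lambda>0$, $\mathcal L_\lambda(A)\to F_\tau(\lambda)$ in $L^1$. The eigendistribution of $K$ converges weakly, in probability, to the probability measure $\mu_\tau$ determined by*
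$$\int\frac{\lambda}{x+\lambda}\,d\mu_\tau(x)=s_\tau(\lambda).$$
2. *The same statements hold for $\tilde A$ and $\tilde K$ with limits $F_0$ and $\mu_0$, whatever the value of $\tau$.*
3. *For every $\lambda>0$, the map $\tau\mapsto s_\tau(\lambda)$ is strictly increasing on $[0,\infty]$.*

*In particular, the two models have the same limiting eigendistribution if and only if $L=o(n^{2/3})$.*

The effective degrees of freedom, $\operatorname{Tr}K(K+\lambda I)^{-1}$, therefore equal $n(1-s_\tau(\lambda))+o(n)$. The Gaussian model overestimates them by order $n$ whenever $\tau>0$.

#### 4.1.1 Proof Sketch

We write the last layer as a sum of the nonlinear terms created in all layers, each multiplied by the subsequent weights. A term created $m$ layers before the end passes through $m$ Gaussian matrices, which leave it with effective rank about $p/m$. Hence only the last $k$ terms matter, up to an error that vanishes as $k\to\infty$.

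These terms are cubic functions of the normalized features. If $\tau=\infty$, the features are close to a matrix of rank $o(n^{1/3})$, so their cubes are close to a matrix of rank $o(n)$.

If $\tau<\infty$, we replace the features inside the cubes by those of a deep linear network. The last $k$ terms then share one covariance across samples, the entrywise cube of a Gram matrix. Its spectrum produces $\Psi_\tau$, and integrating out the last $k$ layers produces $J$. The full proof is in Appendix C.

## 5 Regression Analysis

### 5.1 Square Loss

As in [6], let the labels be linear in the features $\mathbf a_i$, the columns of $A$:
$$y_i=\mathbf a_i^T\theta^*+\nu_i .$$
We take $\theta^*\sim\mathcal N(0,\beta^2I)$ and $\nu_i\sim\mathcal N(0,\sigma_\nu^2)$, independent of each other and of the features, with $\beta\ge0$ and $\sigma_\nu>0$. Let $\hat\theta$ attain
$$\mathcal E_{train}=\min_\theta\frac1{2n}\|y-A^T\theta\|^2+\frac\lambda{2n}\|\theta\|^2 .$$
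The Gaussian problem uses $\tilde A$ both to generate the labels and to fit them.

**Theorem 2.** *Suppose that A1–A3 hold. Write $s=s_\tau(\lambda)$ and $s'=\partial_\lambda s_\tau(\lambda)$.*

1. *In probability, $\mathcal E_{train}\to\frac12[\sigma_\nu^2s+\lambda\beta^2(1-s)]$.*
2. *For independent standard Gaussian inputs with $d$ proportional to $n$, the residual $y_{new}-\mathbf a_{new}^T\hat\theta$ at a new sample converges in distribution to a centered Gaussian with variance*
$$\frac{\sigma_\nu^2}{s}+(\lambda\beta^2-\sigma_\nu^2)\frac{\lambda s'}{s^2}.$$

*The Gaussian model obeys the same formulas with $s_0$ in place of $s_\tau$.*

Both limits are universal at $\tau=0$. For $\tau>0$, at least one of them is not. If $\lambda\beta^2\ne\sigma_\nu^2$, the training errors differ. If $\lambda\beta^2=\sigma_\nu^2$, which is the Bayes optimal penalty, the test variances are $\sigma_\nu^2/s_\tau<\sigma_\nu^2/s_0$.

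### 5.2 General Losses and Regularizers

The failure above the threshold is not specific to ridge regression. Consider the objective
$$\frac1n\Big[\sum_i\ell(\mathbf a_i^T\theta,y_i)+\mathcal R(\theta)\Big],$$
and let $\mathcal G(A)$ be its value at $\theta=0$ minus its minimum.

**Theorem 3.** *Suppose that A1–A3 hold with $\tau=\infty$. Let the second derivative of $\ell(\cdot,y)$ and the eigenvalues of $\nabla^2\mathcal R$ lie in a fixed interval $[m_-,m_+]\subset(0,\infty)$, and let $\nabla\mathcal R(0)=0$. Let the labels be i.i.d. from a fixed law and independent of the features, with $\partial_1\ell(0,y_i)$ of mean zero and variance $v\in(0,\infty)$. Then*
$$\mathbb E\,\mathcal G(A)\to0,\qquad \liminf\mathbb E\,\mathcal G(\tilde A)\ge\frac{v\,(1-s_0(1))}{2m_+}>0 .$$

Theorems 2 and 3 are proven in Appendix D.

### 5.3 Eigendistribution of the Covariance Matrix

Let $\mathbf R^{(0)}=I$ and $\mathbf R^{(l)}=\rho_{1,l}^2W_l\mathbf R^{(l-1)}W_l^T+\rho_{2,l}^2I$, as in [6]. For Gaussian inputs and $n=p=d$, the matrices $W_L\mathbf R^{(L-1)}W_L^T$ and $\Gamma_{L-1}^T\Gamma_{L-1}/p$ have the same law. By Theorem 1 and Lemma 6, the eigendistribution of $\mathbf R^{(L)}/\rho_{2,L}^2$ converges to $\mu_0$, at $\gamma=1$, shifted by one. This identifies the infinite-depth limit suggested in [6], for equal widths and activations satisfying A1.

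Regularity, in contrast, does not persist for these activations, even after normalization. If $\tau<\infty$, the matrix $X_L^TX_L/(\alpha_L^2p)$ has normalized trace tending to one, by (6) below. Its eigendistribution tends to $\delta_0$, because $\rho_{2,L}/\alpha_L\to0$. Its operator norm therefore diverges, however slowly $L$ grows. Universality thus survives long after the regularity condition of [6] is lost.

## 6 Conclusion

For $\tanh$-like activations, the Gaussian model of [6] gives the correct kernel spectrum and ridge performance exactly when $L=o(n^{2/3})$. Formula (2) replaces it at the threshold, and beyond the threshold the spectrum collapses. We have not treated unequal widths or slopes $\sigma'(0)\ne1$. For non-quadratic losses we have proven failure above the threshold, but not universality below it.

## Appendix A. Technical Lemmas

Constants $C$ may change from line to line and do not depend on $n$ or the depth. The symbol $\circ$ denotes entrywise powers. We write $M_{l,j}=W_l\cdots W_{j+1}$, with $M_{l,l}=I$. For $j\ge1$ and $Y$ independent of this product, $\mathbb E\|M_{l,j}Y\|_F^2=\mathbb E\|Y\|_F^2$.

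We first introduce a distance that ignores perturbations of small norm or small rank. For a matrix $E$ with $n$ columns $E_i$ and singular values $\varsigma_i$, let $\mathcal D(E)=\frac1n\sum_i\log(1+\varsigma_i)$.

**Lemma 1.** *The function $\mathcal D$ is subadditive, and $\mathcal D(ME)\le\max(1,\|M\|_{op})\mathcal D(E)$. For $0<\delta\le1$,*
$$\mathcal D(E)\le\min\Big\{\frac1n\sum_i\|E_i\|,\ \ \frac{\sqrt{\operatorname{rank}E}}{n}\|E\|_F,\ \ \delta+\mathcal L_{\delta^2}(E)\Big\}.$$
*Moreover, $|\mathcal L_\lambda(Y+E)-\mathcal L_\lambda(Y)|\le2\max(1,\lambda^{-1/2})\,\mathcal D(E)$.*

*Proof.* Rotfel'd's theorem [5, Section IV.2] states that $\sum_if(\varsigma_i)$ is subadditive for every concave $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. The product bound follows from $\log(1+tx)\le\max(1,t)\log(1+x)$. The first two terms in the minimum bound $\frac1n\sum\varsigma_i$. The third follows from $\log(1+x)\le\delta+\log(1+x^2/\delta^2)$.

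For the last claim, rescale to $\lambda=1$ and write
$$\begin{bmatrix}I\\Y+E\end{bmatrix}=\begin{bmatrix}I&0\\E&I\end{bmatrix}\begin{bmatrix}I\\Y\end{bmatrix}.$$
By Weyl's inequality, the square matrix expands $n$-dimensional volumes by at most $\prod_i(1+\varsigma_i)$. This gives one direction, and the other follows by symmetry. ∎

**Lemma 2.** *Let $M$ be a product of $m$ independent $p\times p$ matrices with i.i.d. $\mathcal N(0,1/p)$ entries, and let $Y$ be independent of $M$. For every $\vartheta\ge0$,*
$$\mathbb E\log\det(I+Y^TM^TMY)\le\vartheta+\frac{p\vartheta^2}{2m}+e^{-\vartheta}\,\mathbb E\|Y\|_F^2 .$$

*Proof.* Condition on $Y$ and expand the determinant in principal minors. By the formula for the mean of a Wishart determinant, each Gaussian factor multiplies the expectation of a $j\times j$ principal minor by
$$p(p-1)\cdots(p-j+1)/p^j\le e^{-j(j-1)/2p}.$$
The $j\times j$ principal minors of $Y^TY$ sum to at most $\|Y\|_F^{2j}/j!$. For all integers $j\ge0$,
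$$\vartheta j-\frac{mj(j-1)}{2p}\le\vartheta+\frac{p\vartheta^2}{2m}.$$
Summing over $j$ bounds the expected determinant by $\exp(\vartheta+p\vartheta^2/2m+e^{-\vartheta}\|Y\|_F^2)$. Jensen's inequality completes the proof. ∎

**Lemma 3.** *Let $x,x_1,\dots,x_m$, $m\ge2$, be i.i.d. vectors with $\mathbb Exx^T=\Sigma$ and $\operatorname{Tr}\Sigma\le b$. Suppose that $\mathbb E|x^TQx-\operatorname{Tr}\Sigma Q|\le\eta$ for all symmetric $Q$ with $\|Q\|_{op}\le1$. For every deterministic $H\succeq I$,*
$$\mathbb E\Big|\log\det\Big(H+\sum_ix_ix_i^T\Big)-\min_{0<s\le1}\big[\log\det(H+sm\Sigma)+mh(s)\big]\Big|\le m\eta+C(1+b)^3\log m .$$

*Proof.* Let $\Omega_0(H)=\log\det H$. For $r\ge1$, let $\Omega_r(H)=\min_{t>0}g(t)$, where
$$g(t)=\log\det(H+t\Sigma)+rh(t/r).$$
With $R(t)=(H+t\Sigma)^{-1}$, the minimizer satisfies $t_*(1+\operatorname{Tr}\Sigma R(t_*))=r$. Thus $r/(1+b)\le t_*\le r$, and the minimum in the statement is $\Omega_m(H)$.

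Let $r>1+b$, so that $t_*>1$. The matrix determinant lemma gives
$$\Omega_{r-1}(H+xx^T)=\min_t[g(t)+\psi(t)]+\epsilon_r,\qquad \psi(t)=\log\frac{t(1+x^TR(t)x)}{r},$$
where $\epsilon_r=1+(r-1)\log(1-1/r)\in[0,1/r]$.

Put $t=t_*e^w$. Since $g(t)-t$ is convex in $w$, we have $g(t)-g(t_*)\ge t_*(e^w-1-w)$. Since $R(t)$ decreases and $tR(t)$ increases, we have $\psi(t)-\psi(t_*)\ge\min(w,0)$. The sum of these two lower bounds is at least
$$-1-(t_*-1)\log(1-1/t_*)\ge-1/t_* .$$
Also, $\mathbb E|\psi(t_*)|\le\eta$ by the equation for $t_*$. Hence
$$\mathbb E|\Omega_{r-1}(H+xx^T)-\Omega_r(H)|\le\eta+(2+b)/r .$$
For $r\le1+b$, the left side is at most $2rb$, because both terms exceed $\log\det H$ by a nonnegative amount of mean at most $rb$. Adding $x_1,\dots,x_m$ one at a time and summing these conditional bounds proves the claim. ∎

**Lemma 4.** *Let $M$ be as in Lemma 2, with $m\to\infty$ and $m=o(p)$. Let $\pi_1,\dots,\pi_p$ be the eigenvalues of $M^TM/p$. For each $k\ge1$, in probability,*
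$$(p/m)^{k-1}\sum_r\pi_r^k\to k^{k-1}/k! .$$
*Consequently, $\varpi_n=\sum_r\pi_r\delta_{p\pi_r/m}$ converges weakly to $\varpi$ in probability.*

*Proof.* Start from $S=I/p$ and apply $S\mapsto WSW^T$ a total of $m$ times. Put $y_k=(p/m)^{k-1}\operatorname{Tr}S^k$, so that initially $y_k=m^{1-k}$. For a partition $\mu$ of a fixed integer $N$, put $y_\mu=\prod_iy_{\mu_i}$.

Apply Wick's formula to $\prod_i\operatorname{Tr}(SW^TW)^{\mu_i}$. Call a pairing trivial if it matches the two entries within each factor $W^TW$. A pairing that is $\delta$ switches away from the trivial one, where a switch re-pairs two pairs, leaves $N-\delta$ free row indices. It contributes $p^{-\delta}$ times a product of traces of powers of $S$. Each switch changes the number of traces by at most one. In the variables $y$, the coefficient is therefore at most $m^{-\delta}$.

A pairing with $\delta=1$ joins two factors in one of two ways. If both factors lie in the same trace, exactly one way splits that trace, with coefficient $1/m$. All other pairings with $\delta=1$ have coefficient at most $1/p$.

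Thus each step multiplies the finite vector $(\mathbb Ey_\mu)_{\mu\vdash N}$ by $I+\mathcal A/m+o(1/m)$. Here $\mathcal A$ acts on products by the Leibniz rule, and
$$\mathcal Ay_k=\frac k2\sum_{j=1}^{k-1}y_jy_{k-j}.$$
The $m$th power of this matrix tends to $e^{\mathcal A}$. By the Leibniz rule, $\mathbb Ey_\mu\to\prod_i\bar y_{\mu_i}(1)$, where $\bar y_k'=\frac k2\sum_j\bar y_j\bar y_{k-j}$ and $\bar y_k(0)=\delta_{k1}$.

The solution is $\bar y_k(t)=(kt)^{k-1}/k!$, by Abel's identity
$$\sum_{j=1}^{k-1}\binom kj j^{j-1}(k-j)^{k-j-1}=2(k-1)k^{k-2}.$$
Taking $\mu=(k)$ and $\mu=(k,k)$ gives convergence in probability. The $k$th moment of $\varpi_n$ is $y_{k+1}$. The limiting moments have exponential growth rate $e$, so they determine a measure on $[0,e]$. ∎

**Lemma 5.** *For $\tau<\infty$, problem (2) has a unique minimizer. At this point, with $z=sa/\lambda$,*
$$1-s=z\Psi_\tau'(z)=-\lambda F_\tau'(\lambda)>0. \tag{3}$$
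*Moreover, $s_\tau(\lambda)\to1$ as $\lambda\to\infty$, and $s_\tau(\lambda)$ is strictly increasing in $\tau\in[0,\infty]$.*

*Proof.* The choice $s_j=\big(\frac{a+j-1}{a+j}\big)^2$ is feasible for $J(a)$. Since $h(e^{-w})\le w^2/2$ for $w\ge0$, it gives $J(a)\le2/a+2/a^2$. Since $s_1\le a$, we have $J(a)\to\infty$ as $a\to0$. The infimum is attained, by lower semicontinuity on the compact space $[0,1]^{\mathbb N}$. It is positive because $s_j\equiv1$ is infeasible.

In the variables $\log s_j$ and $\log a$, the constraint is jointly convex and the objective is strictly convex. Hence $J$ is convex in $\log a$. Being positive with limit zero, it is strictly decreasing. Different values of $a$ therefore have different minimizers, and the convexity is strict.

It follows that the objective in (2) is strictly convex in $(\log s,\log a)$. It is coercive, since $\Psi_\tau(z)\to\infty$ as $z\to\infty$. The minimizer is thus unique. Stationarity in $s$ and the envelope theorem give (3). Testing $(s,a)=(1,\sqrt\lambda)$ gives
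$$1-s_\tau(\lambda)\le F_\tau(\lambda)\le\lambda^{-1/2}+J(\sqrt\lambda)/\gamma\to0 .$$

The function $z\Psi'_\tau(z)=\mathbb E[z/(1+6\tau\zeta z)]$ is strictly increasing in $z$ and strictly decreasing in $\tau$. Suppose that $\tau_1<\tau_2<\infty$ but that the minimizers satisfy $s_2\le s_1$. Then (3) gives $z_2>z_1$, and hence $a_2>a_1$. Optimality in $a$ says that $-\gamma(1-s)$ is a subgradient of $J$ with respect to $\log a$. Strict convexity now gives $s_2>s_1$, a contradiction. Finally, $s_\tau<1=s_\infty$ by (3). ∎

## Appendix B. Propagation of the Inputs

Define $U_l=X_l/(\alpha_l\sqrt p)$. Let $Z_1=X_1$ and $Z_l=X_l-\rho_{1,l}W_lX_{l-1}$ for $l\ge2$. Fix one input, and let $u_l,z_l$ be the corresponding columns. Put $q_0=\|x\|^2/d$ and $q_l=\alpha_l^2\|u_l\|^2$.

For $v\in\mathbb R^p$, define
$$P_l(v)=-(6p)^{-1/2}(g^{\circ3}-3g),\qquad g=\sqrt p\,W_lv .$$
Gaussian moment bounds give, for fixed $u,v$,
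$$\big(\mathbb E\|P_l(u)-P_l(v)\|^2\big)^{1/2}\le C\|u-v\|(1+\|u\|^2+\|v\|^2). \tag{4}$$

**Lemma 6.** *Under A1, $\alpha_l^2\sim1/(6cl)$, $\rho_{2,l}^2\sim1/(36cl^3)$, $0<\rho_{1,l}\le1$ and $\rho_{1,l}\to1$. Uniformly in the input, in $p$ and in $l\ge1$, every moment of $\|u_l\|$ is bounded and $\mathbb E\|z_l\|^2\le Cp/l^3$. For $l\ge2$,*
$$\mathbb E\Big\|\frac{z_l}{\rho_{2,l}\sqrt p}-P_l(u_{l-1})\Big\|^2\le\frac C{l^2}. \tag{5}$$

*Proof.* A1 implies $0\le\sigma'\le1$ and $|\sigma(x)-x+cx^3|\le C|x|^5$. Thus $\mathcal V(q):=\mathbb E\sigma^2(\sqrt qz)=q-6cq^2+O(q^3)$, and $\mathcal V(q)<q$ for $q>0$. It follows that $\alpha_l\to0$ and $\alpha_{l+1}^{-2}-\alpha_l^{-2}\to6c$.

With $\alpha=\alpha_{l-1}$, we have $\rho_{1,l}=1-3c\alpha^2+O(\alpha^4)$, and so
$$\sigma(\alpha g)-\rho_{1,l}\alpha g=-c\alpha^3(g^3-3g)+O\big(\alpha^5(|g|+|g|^5)\big).$$
For standard normal $g$, this yields $\rho_{2,l}=\sqrt6c\alpha^3(1+O(\alpha^2))$. It also yields (5) and the bound on $z_l$, once we show that $\mathbb Eq_l^k\le C_kl^{-k}$ for each integer $k\ge1$.

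The function $1/\mathcal V(q)-1/q$ is positive and continuous, with positive limits at $0$ and $\infty$. Hence $\mathcal V(q)\le q/(1+c_1q)$ for some $c_1>0$. Concavity gives $|\sigma(\sqrt qz)|\le\max(1,|z|)\sigma(\sqrt q)$, and monotonicity gives $\mathcal V(q)\ge\Pr(|z|\ge1)\sigma^2(\sqrt q)$. So $\sigma^2(\sqrt qz)/\mathcal V(q)$ has moments bounded uniformly in $q$. Since $q_{l+1}$ is an average of $p$ conditionally independent terms,
$$\mathbb E[q_{l+1}^k\mid q_l]\le(1+C_k/p)\,\mathcal V(q_l)^k .$$
The map $y\mapsto(y^{-1/k}+c_1)^{-k}$ is concave. Therefore $N_l=(\mathbb Eq_l^k)^{1/k}$ satisfies
$$N_{l+1}^{-1}\ge(1+C_k/p)^{-1}(N_l^{-1}+c_1).$$
As $q_1\le\|\sigma\|_\infty^2$, iteration gives $N_l\le C/\min(l,p)$.

For $l>p$, use $|\sigma(x)|\le|x|$ and $\mathbb E\sqrt{\chi_p^2/p}\le e^{-c_2/p}$ to obtain $\mathbb Eq_l^{1/2}\le Cp^{-1/2}e^{-c_2l/p}$. Then
$$\mathbb Eq_l^k\le\big(\mathbb Eq_l^{1/2}\,\mathbb Eq_l^{2k-1/2}\big)^{1/2}\le Cp^{-k}e^{-c_2l/2p}\le Cl^{-k}.\qquad∎$$

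**Lemma 7.** *Let A1 and A2 hold with $\tau<\infty$, and let the inputs be deterministic and satisfy (1). Put $l_0=\lceil\min(\log n,\sqrt L)\rceil$. There is a matrix $\hat U$ with unit columns $\hat u_i$, depending only on the first $l_0$ layers, such that*
$$\max_{i\ne j}|\hat u_i^T\hat u_j|\le\frac{\mathrm{polylog}\,n}{\sqrt n},\qquad \max_{i,\ l_0\le l\le L}\mathbb E\|(U_l)_i-M_{l,l_0}\hat u_i\|^2\to0 .$$

*Proof.* The function $\mathcal V$ is nondecreasing and $\mathcal V(q)/q$ is nonincreasing. Hence
$$|\mathcal V(q)/\alpha_{l+1}^2-1|\le|q/\alpha_l^2-1| .$$
Put $\delta_l=q_l/\alpha_l^2-1$. The conditional variance of $\delta_{l+1}$ has mean $O(1/p)$ by Lemma 6, so
$$\mathbb E\delta_l^2\le\delta_0^2+Cl/p. \tag{6}$$

Let $v_l=M_{l,l_0}u_{l_0}$. Its norm has bounded moments, because $\|v_l\|^2/\|u_{l_0}\|^2$ is a product of $o(p)$ independent $\chi_p^2/p$ variables. Gaussian integration by parts gives
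$$\mathbb E[u_{l+1}^Tv_{l+1}\mid W_1,\dots,W_l]=\frac{\alpha_l}{\alpha_{l+1}}\,\mathbb E_z\sigma'(\sqrt{q_l}z)\ u_l^Tv_l .$$
At $q_l=\alpha_l^2$, the prefactor is $(1-\rho_{2,l+1}^2/\alpha_{l+1}^2)^{1/2}=1-O(l^{-2})$. It is Lipschitz in $q_l$, since $\sigma'''$ is bounded. In general it is therefore $1+O(l^{-2}+|\delta_l|/l)$. Summing and using (6),
$$|\mathbb Eu_l^Tv_l-\mathbb E\|u_{l_0}\|^2|\le C\big(1/l_0+|\delta_0|\log L+\sqrt{L/p}\big)\to0 .$$
Both $\mathbb E\|u_l\|^2$ and $\mathbb E\|v_l\|^2=\mathbb E\|u_{l_0}\|^2$ tend to one. Hence $\mathbb E\|u_l-v_l\|^2\to0$.

It remains to control the first $l_0$ layers. For centered jointly Gaussian $g,g'$, we have $|\mathbb E\sigma(g)\sigma(g')|\le|\mathbb Egg'|$, since $\sigma$ is odd and $|\sigma'|\le1$. Also, $|\mathcal V(q)-\alpha_{l+1}^2|\le|q-\alpha_l^2|$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, each of these layers increases the largest absolute entry of $X_l^TX_l/p-\alpha_l^2I$ by at most $C\sqrt{\log n/p}$, starting from (1).

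On this event, all entries of $U_{l_0}^TU_{l_0}-I$ are at most $\mathrm{polylog}(n)/\sqrt n$ in absolute value, and we obtain $\hat U$ by normalizing the columns of $U_{l_0}$. Off the event, we let $\hat U$ be a fixed value that it takes on the event. The fourth moment bound gives $\mathbb E\|u_{l_0}-\hat u\|^2\to0$, which completes the proof. ∎

## Appendix C. Proof of Theorem 1

Part 3 is contained in Lemma 5. We prove parts 1 and 2.

### C.1 Removing the Early Layers

Unrolling the recursion gives $A=\sum_{j=0}^{L-1}A_j$, where
$$A_j=\Big(\prod_{i=L-j+1}^L\rho_{1,i}\Big)\frac{M_{L,L-j}Z_{L-j}}{\rho_{2,L}\sqrt p}.$$
For fixed $k\ge2$, let $A^{(k)}=\sum_{j<k}A_j$.

For $k\le m<L$, the sum of the terms with $m\le j<\min(2m,L)$ has the form $M_{L,L-m}Y$, where $Y$ is independent of the last $m$ layers. Since $L/(L-j)\le j+1$, Lemma 6 and the triangle inequality give $\mathbb E\|Y\|_F^2\le Cnm^5$. Apply Lemma 1 with $\delta=1/m$, and then Lemma 2 to $mY$ with $\vartheta=8\log m$:
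$$\mathbb E\,\mathcal D(M_{L,L-m}Y)\le C\Big(\frac{\log^2m}{m}+\frac{\log m}{n}\Big).$$
Summing over $m=k,2k,4k,\dots$, we obtain
$$\mathbb E|\mathcal L_\lambda(A)-\mathcal L_\lambda(A^{(k)})|\le C_\lambda\Big(\frac{\log^2k}{k}+\frac{\log^2L}{n}\Big), \tag{7}$$
with $C_\lambda$ independent of $k$. The same proof applies to $\tilde A$, with $Z_1=\Gamma_1$ and $Z_l=\rho_{2,l}G_l$.

In Sections C.2–C.4, $k$ is fixed and constants may depend on it. We also condition on inputs that satisfy (1).

### C.2 The Case $\tau=\infty$

Fix $j<k$, and put $l=L-j$ and $U=U_{l-1}$. Choose integers $m$ with $n^{2/3}\ll m\ll\min(L,n)$, and let $\omega=mn^{-2/3}\to\infty$. Unrolling $m$ layers and using Lemma 6 gives
$$U=\kappa V+E,\qquad V=M_{l-1,l-1-m}U_{l-1-m},\qquad \mathbb E\|E\|_F^2\le Cn(m/L)^2=o(n),$$
where $0<\kappa\le1$. Set $t=\omega p/(mn)$. Lemma 2 with $\vartheta=\log\omega$ yields
$$\mathbb E\log\det(I+tV^TV)\le C(p/m)\log^2\omega .$$
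Let $\Pi$ project onto the left singular vectors of $V$ whose squared singular values exceed $1/t$. Since $\log(1+x)\ge\min(x,1)/2$,
$$\mathbb E\operatorname{rank}\Pi\le Cn^{1/3}\frac{\log^2\omega}{\omega}=o(n^{1/3}),\qquad \mathbb E\|V-\Pi V\|_F^2\le Cn\frac{\log^2\omega}{\omega}=o(n).$$
Hence $\mathbb E\|U-\Pi U\|_F^2=o(n)$.

Apply $P_l$ to each column. The pair $(U,\Pi)$ is independent of $W_l$, so (4), (5) and Lemma 1 give
$$\mathbb E\,\mathcal D\Big(\frac{Z_l}{\rho_{2,l}\sqrt p}-P_l(\Pi U)\Big)\to0 .$$
Since $P_l(v)$ is linear in $(v^{\otimes3},v)$, the rank of $P_l(\Pi U)$ is at most $(\operatorname{rank}\Pi)^3+\operatorname{rank}\Pi=o_P(n)$. Its Frobenius norm is $O_P(\sqrt n)$, and $\|M_{L,l}\|_{op}=O_P(1)$. By Lemma 1, $\mathcal D(A_j)\to0$, and therefore $\mathcal L_\lambda(A^{(k)})\to0$ in probability.

### C.3 The Cubic Gram Matrix

From now on $\tau<\infty$, so $L=O(n^{2/3})$. For $0\le j\le k$, define
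$$V_j=M_{L-k+j,l_0}\hat U,\qquad Q_j=V_j^TV_j,\qquad B=Q_0^{\circ3}.$$
We show that for each $t\ge0$, in probability,
$$f:=\frac1n\log\det(I+tB)\to\phi(t):=\min_{0<s\le1}[\Psi_\tau(st)+h(s)]. \tag{8}$$

Condition on $M=M_{L-k,l_0+1}$, which has $m\sim L$ factors. Let $\Lambda=\mathrm{diag}(\pi_r)$ contain the eigenvalues of $M^TM/p$. By passing to subsequences, we may assume that the limits in Lemma 4 hold deterministically. In particular, $\sum\pi_r\to1$ and $\sum\pi_r^2=O(n^{-1/3})$.

Let $\xi_i$ be the vector $\sqrt p\,W_{l_0+1}\hat u_i$ written in the eigenbasis of $M^TM$. Then $(Q_0)_{ij}=\xi_i^T\Lambda\xi_j$. The vectors $(\xi_{ir})_{i\le n}$ are independent over $r$, with law $\mathcal N(0,I+\Delta)$. Here $\Delta=\hat U^T\hat U-I$ has zero diagonal and entries bounded by $\epsilon=\mathrm{polylog}(n)/\sqrt n$. We condition on $\Delta$ as well. Note that $tB=\Phi^T\Phi$, where $\Phi$ has columns $\Phi_i=\sqrt t\,(\Lambda^{1/2}\xi_i)^{\otimes3}$.

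**Removing the dependence between samples.** Interpolate through the covariances $I+u\Delta$, $u\in[0,1]$. For $\psi$ with two bounded derivatives, Gaussian integration by parts gives
$$\frac d{du}\mathbb E\psi(f)=\frac12\sum_r\sum_{i\ne j}\Delta_{ij}\,\mathbb E\big[\psi'(f)\,\partial_{ir}\partial_{jr}f+\psi''(f)\,\partial_{ir}f\,\partial_{jr}f\big].$$
Let $N_r$ have columns $\partial_{ir}\Phi_i$, and put $R=(I+\Phi^T\Phi)^{-1}$ and $S_r=R\Phi^TN_r$. For $i\ne j$,
$$\partial_{ir}f=\frac2n(S_r)_{ii},\qquad \partial_{ir}\partial_{jr}f=\frac2n\Big[R_{ij}\big(N_r^T(I+\Phi\Phi^T)^{-1}N_r\big)_{ij}-(S_r)_{ij}(S_r)_{ji}\Big].$$
We have $\|R\|_F\le\sqrt n$ and $\|S_r\|_F^2\le\|N_r\|_F^2\le\sqrt n\|N_r^TN_r\|_F$. By Cauchy–Schwarz,
$$\Big|\frac d{du}\mathbb E\psi(f)\Big|\le\frac{C\epsilon}{\sqrt n}\sum_r\mathbb E\|N_r^TN_r\|_F .$$
With $c_{ij}=\xi_i^T\Lambda\xi_j$, direct differentiation gives
$$(N_r^TN_r)_{ij}=t\,(3\pi_rc_{ij}^2+6\pi_r^2c_{ij}\xi_{ir}\xi_{jr}).$$
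For $i\ne j$, the variable $c_{ij}$ has mean $O(\epsilon)$ and variance $O(n^{-1/3})$. By Gaussian hypercontractivity, its $L^4$ norm is $O(n^{-1/6})$. For $i=j$, this norm is bounded. Thus $\mathbb E\|N_r^TN_r\|_F\le C\pi_rn^{5/6}$, and the derivative is $O(\epsilon n^{1/3})=o(1)$. It therefore suffices to prove (8) when $\Delta=0$.

**Independent samples.** Now the columns $\Phi_i$ are i.i.d., and $\Sigma=\mathbb E\Phi_1\Phi_1^T$ has bounded trace. The Jacobian of $\Phi_1$ has squared operator norm at most $9t(\max_r\pi_r)c_{11}^2$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(\Phi_1^TQ\Phi_1)\le C\max_r\pi_r\to0,$$
uniformly over $\|Q\|_{op}\le1$. By Lemma 3,
$$f=\min_{0<s\le1}\Big[\frac1n\log\det(I+sn\Sigma)+h(s)\Big]+o_P(1).$$

By parity, $\Sigma$ splits into two blocks, according to whether the three tensor indices are distinct. The block with a repeated index has trace $O(\sum\pi_r^2)$ and contributes $o(1)$. The other block has nonzero eigenvalues $6t\pi_r\pi_{r'}\pi_{r''}$, for $r<r'<r''$. With $\tau_n=nm^3/p^3\to\tau$, it follows that
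$$\frac1n\log\det(I+sn\Sigma)=\int\frac{\log(1+6\tau_nst\,x_1x_2x_3)}{6\tau_nx_1x_2x_3}\,d\varpi_n^{\otimes3}+o(1)\to\Psi_\tau(st).$$
Here we used that the integrand is bounded and jointly continuous. The convergence is uniform in $s\in[0,1]$, because the functions are uniformly Lipschitz. This proves (8).

### C.4 The Last Layers

For $1\le j\le k$, let $T_j$ have columns
$$-(6p)^{-1/2}(g^{\circ3}-3\|v\|^2g),\qquad g=\sqrt p\,W_{L-k+j}v,$$
where $v$ runs over the columns of $V_{j-1}$. Set $Y_0=0$ and $Y_j=W_{L-k+j}Y_{j-1}+T_j$.

As in Lemma 7, the column norms of $M_{l,l_0}\hat U$ have bounded moments of every order for $l\le L$. Hence so do those of $Y_j$. The entries of the Gram matrix of $M_{l,l_0}\hat U$ are martingales in $l$, with increments of order $p^{-1/2}$ in every $L^q$. Burkholder's inequality gives, for each fixed $q$ and all entries,
$$\|(Q_j-I)_{ii'}\|_{L^q}\le Cn^{-1/6},\qquad \|(Q_j-Q_0)_{ii'}\|_{L^q}\le Cn^{-1/2}. \tag{9}$$
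Consequently,
$$\mathbb E\|Q_j^{\circ3}\|_F^2=O(n),\qquad \mathbb E\|Q_j^{\circ3}-B\|_F^2=O(n^{1/3}). \tag{10}$$

By (4), (5), (9) and Lemmas 6 and 7, the expected norms of the columns of $A^{(k)}-Y_k$ tend uniformly to zero. By Lemma 1, we may replace $A^{(k)}$ by $Y_k$.

Conditionally on the earlier layers, the rows of $Y_j$ are i.i.d. copies of a polynomial $x(w)$ in a vector $w\sim\mathcal N(0,I_p)$. Orthogonality of Hermite polynomials gives
$$p\,\mathbb E_wxx^T=Y_{j-1}^TY_{j-1}+Q_{j-1}^{\circ3}.$$
Since $\mathbb E\|x\|^4=O(1)$,
$$\mathbb E\|Y_j^TY_j\|_F^2\le\mathbb E\|Y_{j-1}^TY_{j-1}+Q_{j-1}^{\circ3}\|_F^2+Cp .$$
By (10) and induction, $\mathbb E\|Y_j^TY_j\|_F^2=O(n)$.

The transposed Jacobian of $x(w)$ is $p^{-1/2}(Y_{j-1}-V_{j-1}D)$, where $D$ is diagonal and its entries have bounded moments. By (9),
$$\mathbb E\|V_{j-1}D\|_{op}^4\le\mathbb E\|DQ_{j-1}D\|_F^2=O(n^{5/3}).$$
The Poincaré and Cauchy–Schwarz inequalities now give
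$$\mathbb E\sup_{\|Q\|_{op}\le1}\operatorname{Var}_w(x^TQx)\le\frac4p\,\mathbb E\big[\|Y_{j-1}-V_{j-1}D\|_{op}^2\|x\|^2\big]=O(n^{-1/6}).$$
Thus Lemma 3 applies conditionally, with $\eta=o_P(1)$ and $\operatorname{Tr}\Sigma=O_P(1)$.

For $a,b\ge0$, define
$$\phi_j(a,b)=\frac1n\log\det(I+aB+bY_j^TY_j).$$
Apply Lemma 3 with $H=I+aB$. Replacing $Q_{j-1}^{\circ3}$ by $B$ costs at most $b\|Q_{j-1}^{\circ3}-B\|_F/\sqrt n=o_P(1)$. We obtain
$$\phi_j(a,b)=\min_{0<s\le1}\Big[\phi_{j-1}(a+sb,sb)+\frac pnh(s)\Big]+o_P(1).$$
Each $\phi_j$ is Lipschitz with constant $(\operatorname{Tr}B+\|Y_j\|_F^2)/n=O_P(1)$. Pointwise convergence in probability is therefore locally uniform. Starting from (8) and inducting on $j$, we find that, in probability,
$$\mathcal L_\lambda(A^{(k)})\to F^{(k)}(\lambda):=\min_{s_1,\dots,s_k\in(0,1]}\Big[\phi\Big(\frac1\lambda\sum_{j\le k}s_1\cdots s_j\Big)+\frac1\gamma\sum_{j\le k}h(s_j)\Big].$$

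For the Gaussian model, take $T_j=G_{L-k+j}/\sqrt p$. The rows of $Y_j$ are then conditionally Gaussian with covariance $(Y_{j-1}^TY_{j-1}+I)/p$. The same induction applies with $B=I$, and it requires no restriction on $\tau$. It gives the same formula with
$$\phi(t)=\log(1+t)=\min_{0<s\le1}[\Psi_0(st)+h(s)].$$

### C.5 Final Steps

The objectives defining $F^{(k)}$ form an increasing sequence of lower semicontinuous functions on the compact space $[0,1]^{\mathbb N}$. Their minima therefore converge to the minimum of their limit. Since $\phi$ increases to infinity,
$$\lim_{k\to\infty}F^{(k)}(\lambda)=\min_{a>0}[\phi(a/\lambda)+J(a)/\gamma]=F_\tau(\lambda).$$

By A3, the convergence in probability obtained above also holds without conditioning on the inputs. By Lemma 1, $\mathcal L_\lambda(A^{(k)})\le C_\lambda\|A^{(k)}\|_F/\sqrt n$, which is bounded in $L^2$. The convergence thus holds in $L^1$. Letting $k\to\infty$ in (7), we obtain $\mathcal L_\lambda(A)\to F_\tau(\lambda)$ and $\mathcal L_\lambda(\tilde A)\to F_0(\lambda)$ in $L^1$, for every $\tau\in[0,\infty]$.

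The function $\mathcal L_\lambda(A)$ is convex in $\log\lambda$, with derivative $-\frac1n\operatorname{Tr}K(K+\lambda I)^{-1}$. Its limit is differentiable, so the derivatives converge. By (3),
$$\frac\lambda n\operatorname{Tr}(K+\lambda I)^{-1}\to s_\tau(\lambda) \tag{11}$$
in probability. Since $s_\tau(\lambda)\to1$ as $\lambda\to\infty$, no mass escapes to infinity, and the eigendistribution converges weakly to a probability measure. The argument for $\tilde K$ is identical. ∎

## Appendix D. Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

The training error equals $\frac\lambda{2n}y^T(K+\lambda I)^{-1}y$. Given $K$, we have $y\sim\mathcal N(0,\beta^2K+\sigma_\nu^2I)$. The conditional mean of the training error converges to the stated value by (11), and its conditional variance is $O(1/n)$. This proves part 1.

For part 2, append the new sample, with index $0$, and let $K_+$ be the enlarged Gram matrix. Put $R=(K_++\lambda I)^{-1}$. We first show that $\lambda R_{00}\to s$ in probability. Exchangeability and (11) give $\mathbb E\lambda R_{00}\to s$. This suffices when $s=1$, since $\lambda R_{00}\le1$.

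For $\tau<\infty$, let $\mathcal I_N$ be the expectation of $\log\det(I+K/\lambda)$ computed with $N$ samples, keeping $p,d,L$ unchanged. Then
$$\mathcal I_{N+1}-\mathcal I_N=\mathbb E\log\Big(1+\mathbf a_0^T\Big(\lambda I+\sum_{i=1}^N\mathbf a_i\mathbf a_i^T\Big)^{-1}\mathbf a_0\Big).$$
This is nonincreasing in $N$, and it equals $-\mathbb E\log(\lambda R_{00})$ at $N=n$.

Using $\lfloor\chi n\rfloor$ samples replaces $(\gamma,\tau)$ by $(\chi\gamma,\chi\tau)$. Since $\chi\Psi_{\chi\tau}(z)=\Psi_\tau(\chi z)$, Theorem 1 gives
$$\frac1n\mathcal I_{\lfloor\chi n\rfloor}\to\min_{s,a>0}\big[\Psi_\tau(\chi sa/\lambda)+\chi h(s)+J(a)/\gamma\big].$$
By uniqueness of the minimizer and (3), the right side is differentiable at $\chi=1$, with derivative $1-s+h(s)=-\log s$. Concavity in $N$ then implies $\mathbb E\log(\lambda R_{00})\to\log s$. Hence $\mathbb E\,h(\lambda R_{00}/s)\to0$, and so $\lambda R_{00}\to s$ in probability.

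This holds for every $\lambda>0$, and $R_{00}$ is convex in $\lambda$. Its limit $s/\lambda$ is a Stieltjes transform and is therefore differentiable. It follows that
$$(R^2)_{00}=-\partial_\lambda R_{00}\to s/\lambda^2-s'/\lambda .$$
By block inversion, the test residual is $(Ry_+)_0/R_{00}$, where $y_+$ includes the new label. Given the features, it is a centered Gaussian with variance
$$\frac{\beta^2R_{00}+(\sigma_\nu^2-\lambda\beta^2)(R^2)_{00}}{R_{00}^2}.$$
This converges in probability to the stated value. For the Gaussian model, repeat the argument with $\Psi_0$ and $s_0$. ∎

### D.2 Proof of Theorem 3

Let $\varepsilon_i=\partial_1\ell(0,y_i)$. The objective minus its value at zero lies between the two quadratics
$$\frac1n\Big[\varepsilon^TA^T\theta+\frac{m_\pm}2\big(\|A^T\theta\|^2+\|\theta\|^2\big)\Big].$$
Their minima are $-\varepsilon^TK(K+I)^{-1}\varepsilon/(2nm_\pm)$. Taking expectations gives
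$$\frac{v}{2nm_+}\,\mathbb E\operatorname{Tr}K(K+I)^{-1}\le\mathbb E\,\mathcal G(A)\le\frac{v}{2nm_-}\,\mathbb E\operatorname{Tr}K(K+I)^{-1}.$$
The same bounds hold for $\tilde A$ and $\tilde K$. By Theorem 1, the normalized trace tends to $0$ for $K$ and to $1-s_0(1)>0$ for $\tilde K$. ∎
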